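# Conditional conformal validity via a shift of the scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the guarantee obtained by Cherian, Gibbs and Candès (2024) for level-adaptive conformal filtering of language model outputs. The existing proof uses a slack-variable Lagrangian, strong duality, the KKT conditions, and a monotonicity theorem from an earlier paper. We work instead with the optimal value of the underlying quantile regression, which is a convex function of the scores. Moving the test score identifies the error probability, and moving all of the scores along a function in the regression class yields the guarantee. The argument covers arbitrary vector spaces of functions, convex penalties and tied scores, and it removes the strong duality hypothesis. We also correct the treatment of claims lying exactly on the cutoff, where the printed statement can fail.

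## 1 Introduction

A response from a large language model often mixes true claims with false ones. Conformal inference [11] offers a way to remove the latter with a finite-sample guarantee. Mohri and Hashimoto [8] assign a confidence score to each claim and discard those below a calibrated cutoff. Building on Gibbs et al. [3], Cherian et al. [2] let both the cutoff and the error level $\alpha(X)$ depend on features $X$ of the prompt and response. Their main theorem says that the reported level is correct after weighting by any function in a user-chosen linear class.

The known proof has two sources of complexity. First, it is spread over two papers. A monotonicity theorem from [3] relates the filter to a dual variable, and a separate KKT calculation controls that variable. Second, the calculation requires strong duality. The general theorem of [2] assumes this property, which is then verified separately for linear, kernel and Lipschitz classes.

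### 1.1 Summary of contributions

Our proof is based on a **shift of the scores**. Let $V(\mathbf S)$ be the optimal value of the quantile regression of the conformity scores $\mathbf S=(S_1,\dots,S_{n+1})$ over a linear class $\mathcal F$. Adding $\epsilon f(X_i)$ to every score, for some $f\in\mathcal F$, does not change $V$, because the fit can absorb the shift. Wherever $V$ is differentiable, the chain rule gives

$$
\sum_{i=1}^{n+1} f(X_i)\,\partial_iV(\mathbf S)=0 .
$$

The randomized cutoff is the point at which $\partial_{n+1}V$ crosses a uniform random variable. As a result, $\partial_{n+1}V(\mathbf S)$ is exactly the error probability of the filter, given the data, minus its nominal level. By exchangeability, every term in the sum has mean zero. For the last term, this is the theorem.

The full proof is this argument with a subgradient in place of the gradient. A penalty requires no new idea, since the shift then costs at most the change in the penalty.

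Section 2 fixes notation and reviews earlier work. Section 3 states the results, and Section 4 gives an example with tied scores. Appendix A contains the complete proof, for the most general theorem in [2].

## 2 Background and related work

### 2.1 Conformal factuality

Write $N=n+1$, so that $1,\dots,n$ index the calibration data and $N$ is the test point. Response $i$ has features $X_i$, finitely many claims $\mathbf C_i=\{C_{ij}\}$ with real confidence scores $p_{ij}$, and annotations $\mathbf W_i$. The loss $L(\cdot,\mathbf W_i)$ is monotone under inclusion of claim sets, and $L(\emptyset,\cdot)=0$. Given a tolerance $\lambda\ge0$, define

$$
F(\mathbf C_i;\tau)=\{C_{ij}:p_{ij}\ge\tau\},\qquad
S_i=\inf\{\tau: L(F(\mathbf C_i;\tau),\mathbf W_i)\le\lambda\}.
$$

The regression below is defined only for real $S_i$, so we assume this, as [2] does implicitly (see Section 5). Then

$$
L(\{C_{ij}:p_{ij}>S_i\},\mathbf W_i)\;\le\;\lambda\;<\;L(\{C_{ij}:p_{ij}\ge S_i\},\mathbf W_i),
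\tag{1}
$$

because these two sets equal $F(\mathbf C_i;S_i+\delta)$ and $F(\mathbf C_i;S_i-\delta)$ for small $\delta>0$.

### 2.2 Level-adaptive conformal prediction

Fix a vector space $\mathcal F$ of real functions, a convex penalty $\mathcal P:\mathcal F\to\mathbb R$, and a level function $\alpha(\cdot)$ with values in $[0,1]$. Put $\alpha_i=\alpha(X_i)$ and $h(\mathbf X)=(h(X_1),\dots,h(X_N))$, and let $\ell_\alpha(r)=\max\{(1-\alpha)r,-\alpha r\}$ be the pinball loss. For a score vector $s\in\mathbb R^N$, the regression of [2], multiplied by $N$, is

$$
\underset{h\in\mathcal F}{\text{minimize}}\quad \sum_{i=1}^N\ell_{\alpha_i}(s_i-h(X_i))+N\mathcal P(h).
\tag{2}
$$

The filter is defined through the dual program

$$
\underset{\eta\in\mathbb R^N}{\text{maximize}}\quad \eta^\top s+\inf_{h\in\mathcal F}\{N\mathcal P(h)-\eta^\top h(\mathbf X)\}
\quad\text{subject to}\quad -\alpha_i\le\eta_i\le1-\alpha_i .
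\tag{3}
$$

Let $\eta^t$ solve (3) at $\mathbf S^t=(S_1,\dots,S_n,t)$, and let $\hat\eta=\eta^{S_N}$ be the solution at the true scores $\mathbf S$. The solver is *symmetric* if permuting the data permutes the coordinates of $\hat\eta$ accordingly. All functions and selected solutions are taken to be measurable.

Given the data, draw $U$ uniformly from $[-\alpha_N,1-\alpha_N]$ and set

$$
A=\{t\in\mathbb R:\eta^t_N\le U\},\qquad \hat\tau=\sup A,\qquad \hat F=\{C_{Nj}:p_{Nj}\notin A\}.
$$

Here $\hat\tau\in[-\infty,\infty]$ is the randomized cutoff of [2], where it is written as a maximum. We will see that $A$ is closed downwards. Thus $\hat F$ keeps the claims above $\hat\tau$ and drops those below it. It can differ from the filter $F(\mathbf C_N;\hat\tau)$ printed in [2] only on claims whose score equals $\hat\tau$. Section 3.3 accounts for this difference exactly.

### 2.3 Earlier proofs

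The proof in [2] follows Proposition 4 of [3]. It introduces $2N$ slack variables and $3N$ multipliers, quotes Theorem 4 of [3] for the monotonicity of $t\mapsto\eta_N^t$, and applies KKT stationarity under strong duality. The later treatments of this dual construction that we know of [4, 7, 10] use the same kind of machinery. We retain one step of [3] unchanged, namely integrating out $U$ and averaging by exchangeability.

The tools that replace the other steps are classical. Reading dual solutions as subgradients of an optimal value is standard convex analysis [9]. The shift is the regression equivariance of Koenker and Bassett [6], and for unpenalized linear classes the numbers $\hat\eta_i+\alpha_i$ are a version of the regression rank scores of Gutenbrunner and Jurečková [5]. Chen and Li [1] use invariance under constant shifts and an envelope argument for a different purpose, the analysis of a population pinball risk. Our contribution is to derive the finite-sample theorem directly from the optimal value.

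## 3 Methods

### 3.1 The optimal value of the regression

Let $V(s)$ denote the infimum in (2). A vector $\eta$ is a subgradient of $V$ at $s$ if

$$
V(z)-V(s)\;\ge\;\eta^\top(z-s)\qquad\text{for all }z\in\mathbb R^N.
\tag{4}
$$

The following proposition translates the definition of the filter into these terms.

**Proposition 1.** *Suppose that (2) has a minimizer at $s=\mathbf S$. Then, for every $s$, the solutions of (3) are exactly the subgradients of $V$ at $s$, and at least one exists.*

### 3.2 The level-adaptive guarantee

We apply (4) in two directions. In the direction of the test score, it says that $\eta_N^t$ is the slope of a convex function, and so is non-decreasing. In the direction $f(\mathbf X)$, it plays the role of the chain rule in Section 1.1. Together these give the main theorem of [2].

**Theorem 1** (Cherian et al. [2, Section 3.2]). *Let $\mathcal F=\{\Phi(\cdot)^\top\beta:\beta\in\mathbb R^d\}$ and $\mathcal P=0$. Suppose that $\{(X_i,S_i)\}_{i=1}^N$ are exchangeable and the solver is symmetric. Then*

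$$
\mathbb E\Big[f(X_N)\Big(\mathbf 1\{L(\hat F,\mathbf W_N)\le\lambda\}-(1-\alpha(X_N))\Big)\Big]=0
$$

*for every $f\in\mathcal F$ for which the integrand is integrable.*

For example, suppose that $\mathcal F$ contains the indicator of a group $G$ of positive probability. Then, conditionally on $X_N\in G$, the loss is controlled with probability $\mathbb E[1-\alpha(X_N)\mid X_N\in G]$. Theorem 2 in Appendix A extends the result to general $\mathcal F$ and $\mathcal P$.

### 3.3 Claims on the cutoff

The proof in [2] begins by identifying loss control with the event $\{\hat\eta_N\le U\}$. This identification is correct for $\hat F$. For the printed filter it omits a boundary term.

**Proposition 2.** *In the setting of Theorem 1 or Theorem 2,*

$$
\mathbf 1\{L(F(\mathbf C_N;\hat\tau),\mathbf W_N)\le\lambda\}
=\mathbf 1\{L(\hat F,\mathbf W_N)\le\lambda\}-\mathbf 1\{S_N=\hat\tau\in A\}.
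\tag{5}
$$

*In particular, if $\mathbb P(S_N=\hat\tau)=0$, both theorems hold with $F(\mathbf C_N;\hat\tau)$ in place of $\hat F$. In this case the solver need not be assumed symmetric.*

The last condition holds, for instance, for i.i.d. data in which $S_N\mid X_N$ has no atoms, because $\hat\tau$ depends only on the calibration data, $X_N$ and $U$. In general, (5) shows that the printed identity holds for an integrable $f$ precisely when $\mathbb E[f(X_N)\mathbf 1\{S_N=\hat\tau\in A\}]=0$. Stating the theorems for $\hat F$ therefore loses no case in which the printed version is true.

## 4 A synthetic example

The boundary term can be large. Suppose that all responses are identical and consist of one false claim with score $0$. Let $L$ count false claims, and take $\lambda=1/2$, $\alpha\equiv1/2$, $\mathcal P=0$, and $\mathcal F$ the constant functions. For any $n\ge1$,

$$
V(\mathbf S^t)=\min_{c\in\mathbb R}\tfrac12\big(n|c|+|t-c|\big)=\tfrac12|t|,
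$$

so $\hat\tau=0$ almost surely. The rule "keep if $p\ge\hat\tau$" controls the loss with probability $0$, and the rule "keep if $p>\hat\tau$" does so with probability $1$. Neither attains the target of $1/2$.

By contrast, a symmetric solver returns $\hat\eta=0$, since its coordinates are equal and sum to zero. Hence $\hat F$ drops the claim exactly when $U\ge0$, which has probability $1/2$.

## 5 Limitations

Two restrictions deserve mention. First, a response whose unfiltered loss is already at most $\lambda$ has $S_i=-\infty$, and then (2) is undefined. If such scores are replaced by a fixed finite number, the implication from right to left in (6) below still holds. For integrable $f\ge0$, the same proof then gives both theorems with "$\ge$" in place of "$=$". No filter can achieve equality in this generality, since every response might be entirely correct. Second, this note concerns only the validity theorems of [2]. It does not revisit their separate result on differentiating the cutoff for score boosting.

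## References

[1] Q. Chen and B. Li. How synthetic labels improve conformal prediction: a perspective on conditional coverage. arXiv:2609.33482, 2026.

[2] J. J. Cherian, I. Gibbs and E. J. Candès. Large language model validity via enhanced conformal prediction methods. *NeurIPS*, 2024. arXiv:2406.09714.

[3] I. Gibbs, J. J. Cherian and E. J. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

[4] I. Gibbs, J. J. Cherian and E. J. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

[5] C. Gutenbrunner and J. Jurečková. Regression rank scores and regression quantiles. *Annals of Statistics*, 20(1):305–330, 1992.

[6] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46(1):33–50, 1978.

[7] Y. Liu, Y. J. Jung, Z. Wu, S. W. Jeong and C. Donnat. SpeedCP: fast kernel-based conditional conformal prediction. arXiv:2509.24100, 2025.

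[8] C. Mohri and T. Hashimoto. Language models with conformal factuality guarantees. arXiv:2402.10978, 2024.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[10] Y. Shen and M. Yu. Conditional predictive inference for general structured data with group symmetries. arXiv:2605.17934, 2026.

[11] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Proof of the conditional guarantee

The next result is the general theorem of [2, Appendix A], without its strong duality hypothesis.

**Theorem 2.** *Let $\mathcal F$ be a vector space, let $\mathcal P:\mathcal F\to\mathbb R$ be convex, and let $\hat g$ minimize (2) at $s=\mathbf S$. Suppose that $\{(X_i,S_i)\}_{i=1}^N$ are exchangeable and the solver is symmetric. Then*

$$
\mathbb E\Big[f(X_N)\Big(\mathbf 1\{L(\hat F,\mathbf W_N)\le\lambda\}-(1-\alpha(X_N))\Big)\Big]=-\mathbb E[\mathcal P'(\hat g;f)]
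$$

*for every $f\in\mathcal F$ such that $\mathcal P'(\hat g;f):=\frac{d}{d\epsilon}\mathcal P(\hat g+\epsilon f)\big|_{\epsilon=0}$ exists and the integrand on the left is integrable.*

The only outside result we use is that a finite convex function on $\mathbb R^N$ has a subgradient at every point [9, Theorem 23.4]. It serves only to show that the optimal value of (3) is $V(s)$, which the general theorem of [2] assumes.

**Proof of Proposition 1.** The function $V$ is convex because the objective in (2) is jointly convex in $(s,h)$. It is finite because $V(\mathbf S)$ is finite and the pinball loss is Lipschitz. For any $\eta\in\mathbb R^N$, the substitution $z=h(\mathbf X)+r$ gives

$$
\inf_z\{V(z)-\eta^\top(z-s)\}
=\eta^\top s+\inf_h\{N\mathcal P(h)-\eta^\top h(\mathbf X)\}+\sum_{i=1}^N\inf_{r_i}\{\ell_{\alpha_i}(r_i)-\eta_ir_i\}.
$$

The last sum is $0$ if $\eta$ satisfies the constraints in (3), and $-\infty$ otherwise. So solving (3) amounts to maximizing the left side over $\eta$. The left side is at most $V(s)$, with equality exactly when $\eta$ is a subgradient at $s$, and a subgradient exists. ∎

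**Proof of Theorem 2.**

*Move the test score.* For $t<t'$, applying (4) at $\mathbf S^t$ and at $\mathbf S^{t'}$ gives

$$
\eta_N^t\;\le\;\frac{V(\mathbf S^{t'})-V(\mathbf S^t)}{t'-t}\;\le\;\eta_N^{t'},
$$

so $A$ is closed downwards. If $S_N\in A$, then $\hat F$ contains only claims with scores above $S_N$. Otherwise, it contains every claim with score at least $S_N$. By (1) and the monotonicity of $L$,

$$
L(\hat F,\mathbf W_N)\le\lambda\iff S_N\in A\iff U\ge\hat\eta_N.
\tag{6}
$$

Given the data, this event has probability $1-\alpha_N-\hat\eta_N$.

*Move all the scores.* The fit $\hat g+\epsilon f$ has the same residuals at $\mathbf S+\epsilon f(\mathbf X)$ as $\hat g$ has at $\mathbf S$. Combined with (4), this shows that for every real $\epsilon$,

$$
\epsilon\,\hat\eta^\top f(\mathbf X)\;\le\;V(\mathbf S+\epsilon f(\mathbf X))-V(\mathbf S)\;\le\;N\big(\mathcal P(\hat g+\epsilon f)-\mathcal P(\hat g)\big).
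$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ from each side yields $\hat\eta^\top f(\mathbf X)=N\mathcal P'(\hat g;f)$.

*Average.* By exchangeability and symmetry, the pairs $(X_i,\hat\eta_i)$ all have the same law. Conditioning on the data, the left side of the theorem is therefore

$$
-\mathbb E[f(X_N)\hat\eta_N]=-\frac1N\,\mathbb E[\hat\eta^\top f(\mathbf X)]=-\mathbb E[\mathcal P'(\hat g;f)].\qquad∎
$$

### A.1 Proof of Theorem 1

When $\mathcal F$ is finite dimensional and $\mathcal P=0$, problem (2) is a feasible linear program that is bounded below, so $\hat g$ exists. Theorem 2 applies, and its right side is zero. Taking $\alpha(\cdot)$ constant also gives the fixed-level theorem of [2, Section 3.1]. ∎

## B Details of the boundary case

**Proof of Proposition 2.** By (1), the filter $F(\mathbf C_N;\hat\tau)$ controls the loss if and only if $S_N<\hat\tau$. By (6), whose proof does not use symmetry, $\hat F$ does so if and only if $S_N\in A$. Since $A$ is closed downwards, $\{S_N\in A\}$ is the disjoint union of $\{S_N<\hat\tau\}$ and $\{S_N=\hat\tau\in A\}$. This proves (5).

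Now let $\mathbb P(S_N=\hat\tau)=0$, so that the last term in (5) vanishes almost surely. Suppose that two subgradients of $V$ at $\mathbf S$ have last coordinates $a<b$. Then (4) gives $\eta_N^t\le a$ for $t<S_N$ and $\eta_N^t\ge b$ for $t>S_N$. Hence $\hat\tau=S_N$ whenever $U\in(a,b)$, an event of conditional probability $b-a>0$.

It follows that, almost surely, all subgradients at $\mathbf S$ share their last coordinate. By exchangeability, the same holds for every coordinate. The solution $\hat\eta$ is thus almost surely unique, and so it is automatically symmetric. ∎
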